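\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\pr}[1]{\langle #1\rangle}
\newcommand{\ov}{\overline}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Norm}{\mathsf{Normalise}}
\newcommand{\Ins}{\mathsf{Insert}}

\begin{document}
\begin{frontmatter}
\title{Normalising Compound Annotations over Arbitrary Annotation Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Annotated RDF combines two annotation domains, such as time and fuzzy truth, by
labelling a triple with a finite set of pairs of values. Zimmermann, Lopes,
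Polleres and Straccia gave a normal form for such sets when the first domain is
a lattice. They asked whether one exists for any two commutative, idempotent,
$\top$-annihilating semirings. We show that it does. For a set of $n$ pairs,
our normal form is computed with $O(4^n)$ domain operations and has at most
$u(n)$ pairs, where $u(n)\sim\binom{n}{\lfloor n/2\rfloor}$ is the largest size
of a union-free family on $n$ points. The earlier normal form can be doubly
exponential. Among normal forms that commute with automorphisms of the domains,
$u(n)$ is exactly the best bound valid for all domains. If the second domain is
totally ordered, our normal form has as few pairs as any equivalent set. We also
determine when the normalised sets again form an annotation domain.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An RDF triple asserts a fact without saying when it holds, how true it is, or
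who stated it. Annotated RDF supplies this information by attaching to the
triple a value from a semiring, called an \emph{annotation domain}. Different
kinds of information often depend on one another: a fact may hold to one degree
during one period and to another degree later. Zimmermann \emph{et
al.}~\cite{ZLPS} model this by \emph{compound annotations}, which are finite
sets of pairs drawn from two domains $D_1$ and $D_2$.

Many sets of pairs have the same meaning, so a reasoner needs a normal form.
The main theorem of~\cite[Section~5.2]{ZLPS} provides one when $D_1$ is a
lattice, in the sense that its product is the meet. The general case is left
there as an open question. In this paper we remove the hypothesis and determine
how small a normal form can be. Our contributions are the following:
\begin{enumerate}
\item we define a normal form for any two annotation domains
(Theorem~\ref{thm:normal}), computable with $O(4^n)$ domain operations from $n$
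pairs, whereas the procedure of~\cite{ZLPS} makes $2^{2^n}$ iterations;
\item we prove that it has at most
$u(n)=(1+o(1))\binom{n}{\lfloor n/2\rfloor}$ pairs, and that it has minimum
cardinality whenever $D_2$ is totally ordered (Theorem~\ref{thm:size});
\item we prove that, for every $n$, the bound $u(n)$ cannot be lowered by any
normal form that applies to all domains and commutes with their automorphisms
(Theorem~\ref{thm:lower});
\item we show that the normal forms, under union and pairwise product, make up
an annotation domain if and only if $D_1$ is totally ordered or $D_2$ is a
lattice (Theorem~\ref{thm:ops}).
\end{enumerate}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:normal}
presents the normal form, its size and its operations, and
Section~\ref{sec:impl} gives the algorithm. The proofs are collected in the
appendix.

\subsubsection*{Related Work}

Annotated RDF goes back to Udrea \emph{et al.}~\cite{URS}. Straccia \emph{et
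al.}~\cite{SLLP} based it on residuated lattices, and Buneman \&
Kostylev~\cite{BK} on semirings, which Green \emph{et al.}~\cite{GKT} had used
for relational data.

The closest work is~\cite{ZLPS}, whose semantics of compound annotations we
adopt unchanged. Kostylev \& Buneman~\cite{KB} study the combination and
normalisation of dependent annotations for relational algebra, and Buneman \&
Vansummeren~\cite{BV} discuss multiple annotations in curated databases. We
neither use their results nor attempt a detailed comparison with their
settings. We know of no earlier answer to the question of~\cite{ZLPS} for all
domains, and of no tight bound on the size of these normal forms.

When $D_2$ is a lattice, compound annotations are the elements of the tensor
product of two join-semilattices, studied by Fraser~\cite{Fraser} and by
Gr\"atzer \& Wehrung~\cite{GW}. The example in
Proposition~\ref{prop:tensor} is modelled on the non-capped tensors described
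in~\cite{GW}.

Several of our tools have classical origins. The recursion defining the normal
form resembles that of the Guigues--Duquenne basis~\cite{GD}. For two finite
power sets, it returns the well-known basis of the column space of a Boolean
matrix~\cite{Kim}. The proof of the size bound adapts localisation and
Nakayama's lemma from commutative algebra. Example~\ref{ex:big} uses the
rectangle cover of the inequality relation due to de Caen, Gregory \&
Pullman~\cite{CGP}. The asymptotic value of $u(n)$ follows from a theorem of
Kleitman~\cite{Kleitman}; Loo~\cite{Loo} gives small values.

\section{Preliminaries -- Compound Annotations}\label{sec:prelim}

\subsection{Annotation domains}

An \emph{annotation domain} is a commutative semiring
$D=\pr{L,\oplus,\otimes,\bot,\top}$, with zero $\bot$ and unit $\top$, in which
$x\oplus x=x$ and $x\oplus\top=\top$. We write $x\vee y$ for $x\oplus y$, $xy$
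for $x\otimes y$, and $x\le y$ for $x\vee y=y$. Then $\vee$ is the join for
$\le$, the product is monotone, and $xy\le x$. Empty joins are $\bot$ and empty
products are $\top$.

As in~\cite{ZLPS}, we call $D$ a \emph{lattice} if its product is the meet, or
equivalently if $x^2=x$ for all $x$. Power sets are lattices, as is the temporal
domain of finite unions of closed intervals. A fuzzy domain is $[0,1]$ with
$\max$ and a continuous t-norm; under the product t-norm it is not a lattice. In
a general annotation domain, meets need not exist.

\subsection{Syntax and semantics}

Fix domains $D_1,D_2$ with carriers $L_1,L_2$. A \emph{compound annotation} is a
finite set $A\subseteq L_1\times L_2$. For $J\subseteq A$, let $x_J$ be the join
of the first components of the pairs in $J$, and $y_J$ the product of their
second components. The meaning of $A$ is the function
\[
 \ov A:L_1\to L_2,\qquad
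 \ov A(z)=\bigvee\{y_J\mid J\subseteq A,\ z\le x_J\}.
\]
We write $A\equiv B$ if $\ov A=\ov B$.

Call $g:L_1\to L_2$ \emph{admissible} if it is antitone, $g(\bot)=\top$, and
$g(z\vee z')\ge g(z)g(z')$ for all $z,z'$. The next lemma is a variant of the
quasihomomorphism theorem of~\cite{ZLPS}.

\begin{lemma}\label{lem:least}
$\ov A$ is the least admissible function $g$ with $y\le g(x)$ for all
$\pr{x,y}\in A$. In particular, $\ov B\le\ov A$ if and only if $y\le\ov A(x)$
for all $\pr{x,y}\in B$.
\end{lemma}

\subsection{Normalisations}

\begin{definition}[Normalisation]
A \emph{normalisation} is a map $N'$ on compound annotations such that
$N'(A)\equiv A$, and $N'(A)=N'(B)$ whenever $A\equiv B$. It is \emph{invariant}
if $N'(\sigma A)=\sigma N'(A)$ for every pair $\sigma=(\sigma_1,\sigma_2)$ of
automorphisms of $D_1$ and $D_2$, acting componentwise.
\end{definition}

Choosing an arbitrary member of each equivalence class gives a normalisation,
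but no way to compute it. What is needed is a procedure that handles values only
through the \emph{domain operations}: $\oplus$, $\otimes$, the two constants and
equality tests. A normalisation computed in this way is invariant, because
applying $\sigma$ to a run on $A$ gives a run on $\sigma A$.

\section{On normalisation over arbitrary domains}\label{sec:normal}

\subsection{Former approach and its limits}

For every family $X$ of subsets of $A$, the procedure $\Norm$ of~\cite{ZLPS}
forms the two pairs
\[
 \Big\langle\bigvee_{J\in X}\prod_{\pr{x,y}\in J}x,\
            \prod_{J\in X}\bigvee_{\pr{x,y}\in J}y\Big\rangle
 \quad\text{and}\quad
 \Big\langle\prod_{J\in X}x_J,\ \bigvee_{J\in X}y_J\Big\rangle .
\]
It then deletes the pairs that lie componentwise below another one or have a
component $\bot$. This is a normalisation when $D_1$ is a lattice~\cite{ZLPS}.
The first product does not occur in $\ov A$, so the result extends to any $D_1$
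whose order is a distributive lattice, by using the meet as product. The
argument does, however, need meets and their distributivity. Moreover, the
output can be very large.

\begin{example}\label{ex:big}
Let $n\ge2$, let $\Omega$ be the set of $\lfloor n/2\rfloor$-element subsets of
$[n]=\{1,\dots,n\}$, and write $C_n=\binom{n}{\lfloor n/2\rfloor}$. Take
$D_1=D_2=2^\Omega$ and
\[
 A=\{\pr{x_i,\Omega\setminus x_i}\mid i\in[n]\},\qquad
 x_i=\{T\in\Omega\mid i\in T\}.
\]
By De Morgan's laws, every pair formed above has the shape
$\pr{z,\Omega\setminus z}$. Every $z\subseteq\Omega$ occurs, since
$\{T\}=\bigcap_{i\in T}x_i$. No such pair lies below another, so $\Norm(A)$ has
$2^{C_n}-2$ pairs. For $n=8$ this is $2^{70}-2$.
\end{example}

\subsection{A new normal form}

\paragraph{Intuition}
Let $f=\ov A$. There are two reasons why a value $f(z)$ may not need to be
stored. It may be inherited from above, as a statement about a period also holds
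for its parts. It may also be assembled from below, by multiplying the values on
pieces whose join is $z$. These reasons cannot be used independently. In the
time+fuzzy annotation
\[
 \{\pr{[0,2],1},\ \pr{[2,4],1},\ \pr{[0,4],1}\},
\]
the halves inherit their value from the whole and the whole is assembled from
the halves, yet some pair must remain. We break this circle by allowing
inheritance from all larger points, but assembly only from smaller points that
have been kept.

\paragraph{Formalisation}
Let $\Lambda_A=\{x_J\mid J\subseteq A\}$. For $z\in L_1$ and finite
$K\subseteq L_1$, put
\[
 f^+(z)=\bigvee\{f(w)\mid w>z\},\qquad f[K]=\prod_{p\in K}f(p).
\]
The join exists because $f$ takes finitely many values.

\begin{lemma}\label{lem:plus}
For every $z\in L_1$, with $J$ ranging over the subsets of $A$,
\[
 f^+(z)=\bigvee\{y_J\mid x_J>z\},\qquad
 f(z)=f^+(z)\vee\bigvee\{y_J\mid x_J=z\}.
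\]
In particular, $f(z)=f^+(z)$ for $z\notin\Lambda_A$.
\end{lemma}

\begin{definition}[Normal form]\label{def:N}
The set $P\subseteq L_1$ of \emph{pivots} of $f$ is defined by
\[
 z\in P\iff f(z)\not\le r(z),\qquad
 r(z)=f^+(z)\vee\bigvee\Big\{f[K]\;\Big|\;K\subseteq P_{<z},\
 \bigvee K=z\Big\},
\]
where $P_{<z}=\{p\in P\mid p<z\}$ and $K$ is finite. We set
$N(A)=\{\pr{p,f(p)}\mid p\in P\}$.
\end{definition}

By Lemma~\ref{lem:plus}, the condition excludes every point outside the finite
set $\Lambda_A$. Within $\Lambda_A$, it decides each point from the smaller
ones. So exactly one set $P$ satisfies it, and this set depends only on $f$.
Taking $K=\emptyset$ shows that $\bot\notin P$.

\begin{example}
In time+fuzzy with the product t-norm, let
\[
 A=\{\pr{[0,2],0.8},\ \pr{[2,4],0.5},\ \pr{[1,3],0.3}\}.
\]
On $[0,2]$ and $[2,4]$, the function $f$ has values $0.8$ and $0.5$ while
$f^+=0.4$, so both are pivots. On $[1,3]$, $[0,3]$ and $[1,4]$ we have
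$f=f^+=0.4$. The value $f([0,4])=0.4$ is assembled from the two pivots. Hence
$N(A)$ consists of the first two pairs of $A$.
\end{example}

\begin{theorem}\label{thm:normal}
For any annotation domains $D_1$ and $D_2$, the map $N$ is an invariant
normalisation. In particular, for all finite $A,B\subseteq L_1\times L_2$,
\[
 \ov{N(A)}=\ov A\qquad\text{and}\qquad \ov A=\ov B\iff N(A)=N(B).
\]
\end{theorem}

\paragraph{Size of normalised annotations}
A family $\F$ of sets is \emph{union-free} if every $S\in\F$ has a
\emph{private element}, that is, an element of $S$ lying in no member of $\F$
properly contained in $S$. Equivalently, no member is empty or a union of other
members. Let $u(n)$ be the largest size of a union-free family of subsets of
$[n]$. Its first values are $1,2,4,7$~\cite{Loo}, and for $n\ge1$
\begin{equation}\label{eq:u}
 C_n\le u(n)\le(1+o(1))\,C_n
\end{equation}
by~\cite{Kleitman}. The appendix includes a short proof of~\eqref{eq:u}.

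A domain has \emph{breadth at most $b$} if, in any list of $b+1$ values, one
lies below the join of the others. A direct product of $b$ totally ordered
domains has this property.

\begin{theorem}\label{thm:size}
Let $D_1,D_2$ be any annotation domains, and let $A$ have $n$ pairs.
\begin{enumerate}
\item $|N(A)|\le u(n)$.
\item If $D_2$ has breadth at most $b$, then $|N(A)|\le bn$.
\item If $D_2$ is totally ordered, then $|N(A)|\le|B|$ for every $B\equiv A$.
\end{enumerate}
\end{theorem}

The third item covers time+fuzzy under every t-norm. In Example~\ref{ex:big},
the pivots are the complements of singletons, so for $n=8$ we store $70$ pairs.
The next theorem shows that the first item is best possible.

\begin{theorem}\label{thm:lower}
For every $n\ge1$ there are annotation domains $D_1,D_2$ and a set $A$ of $n$
pairs such that $|N'(A)|\ge u(n)$ for every invariant normalisation $N'$. For
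the finite Boolean algebras and the set $A$ of Example~\ref{ex:big}, every
invariant normalisation satisfies $|N'(A)|\ge C_n$.
\end{theorem}

By~\eqref{eq:u}, the worst-case size of $N$ is therefore asymptotically optimal
among invariant normalisations even for lattices, the setting of~\cite{ZLPS}.

\subsection{Operations on normalised annotations}

Let $A\cdot B=\{\pr{xx',yy'}\mid\pr{x,y}\in A,\ \pr{x',y'}\in B\}$.
Following~\cite{ZLPS}, we equip the normal forms with
\[
 A\oplus_{12}B=N(A\cup B),\qquad A\otimes_{12}B=N(A\cdot B).
\]

\begin{theorem}\label{thm:ops}
The normal forms with $\oplus_{12}$ and $\otimes_{12}$ form an annotation domain
if and only if $D_1$ is totally ordered or $D_2$ is a lattice.
\end{theorem}

The same obstruction affects the operations of~\cite{ZLPS}, though not its
normalisation theorem. Take $\{\pr{[0,2],1}\}$ and $\{\pr{[2,4],1}\}$ under the
product t-norm. Adding them and then multiplying by $\{\pr{\top,0.5}\}$ gives
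degree $0.5$ on $[0,4]$. Multiplying first gives $0.25$.

To restore distributivity, one may pass to the least equivalence $\approx$ that
contains $\equiv$ and is compatible with $\cup$ and $\cdot$. Its classes always
form an annotation domain, namely the tensor product of $D_1$ and $D_2$.
Normalisations for $\approx$ are defined as for $\equiv$.

\begin{proposition}\label{prop:tensor}
If the order of $D_2$ is a distributive lattice, then $\approx$ is the relation
$\equiv$ obtained by using the meet as the product of $D_2$. In that case
Theorems~\ref{thm:normal} and~\ref{thm:size} apply to $\approx$. There are,
however, domains for which $\approx$ has no invariant normalisation.
\end{proposition}

\subsection{Discussion}

\begin{enumerate}
\item The exact lower bound $u(n)$ uses an infinite first domain that is not a
lattice. For lattices we determine the optimum only up to a factor $1+o(1)$.
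\item Invariance is necessary in Theorem~\ref{thm:lower}, since an arbitrary
choice of shortest representatives never increases the size.
\item For time+fuzzy under any t-norm, Proposition~\ref{prop:tensor} yields a
compound domain that satisfies the semiring laws and has normal forms of minimum
cardinality.
\end{enumerate}

\section{Implementation Notes}\label{sec:impl}

Algorithm~\ref{alg} works with tables $h:\Lambda_A\to L_2$. For
$x\in\Lambda_A$ and $y\in L_2$, let $\Ins(h,x,y)$ be the table
\[
 w\mapsto h(w)\vee\bigvee\{h(v)y\mid v\in\Lambda_A,\ v\vee x=w\}.
\]

\begin{algorithm}[ht]
\caption{Computing $N(A)$}\label{alg}
\begin{algorithmic}
\STATE list $\Lambda_A$ so that smaller elements come first
\STATE let $h$ and $g$ send $\bot$ to $\top$ and all other points to $\bot$;
       $R:=\emptyset$
\FORALL{$\pr{x,y}\in A$}
  \STATE $h:=\Ins(h,x,y)$
\ENDFOR
\FOR{$z\in\Lambda_A$, from last to first}
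  \STATE $f^+(z):=\bigvee\{f(z\vee x)\mid\pr{x,y}\in A,\ x\not\le z\}$;\quad
         $f(z):=f^+(z)\vee h(z)$
\ENDFOR
\FOR{$z\in\Lambda_A$, from first to last}
  \IF{$f(z)\not\le f^+(z)\vee g(z)$}
    \STATE $R:=R\cup\{\pr{z,f(z)}\}$;\quad $g:=\Ins(g,z,f(z))$
  \ENDIF
\ENDFOR
\RETURN $R$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Let $n=|A|\ge1$ and $s=|\Lambda_A|\le2^n$. Algorithm~\ref{alg} returns $N(A)$
after $O((n^2+|N(A)|)s)$ domain operations, which is $O(4^n)$. The remaining
work is within a factor polynomial in $n$ of this bound.
\end{proposition}

The algorithm never uses the product of $D_1$. It may take exponential time even
when its output is small.

\section{Conclusion}

Compound annotations over any two annotation domains can be normalised using
only the domain operations, which settles the question raised in~\cite{ZLPS}.
Over all domains, the best worst-case size of an invariant normal form is
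exactly $u(n)$. One construction attains this bound, and it also gives
representations of minimum cardinality when the second domain is totally
ordered.

\appendix
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\section{Proofs of theorems and propositions}

\subsection{Proof of Theorem~\ref{thm:normal}}

We first establish the two lemmas stated in the text.

\begin{proof}[Proof of Lemma~\ref{lem:least}]
The function $\ov A$ is antitone by definition. The empty subset gives
$\ov A(\bot)=\top$, and singletons give $y\le\ov A(x)$ for $\pr{x,y}\in A$. If
$z\le x_J$ and $z'\le x_{J'}$, then $z\vee z'\le x_{J\cup J'}$ and
$y_Jy_{J'}\le y_{J\cup J'}$. Distributivity now gives
$\ov A(z)\ov A(z')\le\ov A(z\vee z')$. Finally, if $g$ is as in the statement
and $z\le x_J$, then $g(z)\ge g(x_J)\ge\prod_{\pr{x,y}\in J}g(x)\ge y_J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plus}]
If $z<w\le x_J$, then $x_J>z$. Conversely, if $x_J>z$, then
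$y_J\le f(x_J)\le f^+(z)$. This proves the first formula. The second follows by
splitting the condition $z\le x_J$ in the definition of $f(z)$.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $f=\ov A$ and $g=\ov{N(A)}$. Lemma~\ref{lem:least} gives $g\le f$. We show
$f(z)\le g(z)$ for $z\in\Lambda_A$ by downward induction.

If $z\in P$, this holds because $\pr{z,f(z)}\in N(A)$. Otherwise
$f(z)\le r(z)$, and we bound the two parts of $r(z)$. If $x_J>z$, the induction
hypothesis gives $y_J\le f(x_J)\le g(x_J)\le g(z)$, so $f^+(z)\le g(z)$ by
Lemma~\ref{lem:plus}. If $K\subseteq P_{<z}$ has join $z$, then $f[K]\le g(z)$
by the definition of $g$. This completes the induction.

It follows that $y\le f(x)\le g(x)$ for all $\pr{x,y}\in A$, so $f\le g$ by
Lemma~\ref{lem:least}. Thus $N(A)\equiv A$. Definition~\ref{def:N} mentions only
$f$ and the structure of the two domains. Hence $A\equiv B$ implies $N(A)=N(B)$,
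and $N$ is invariant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}

Let $f=\ov A$, with set of pivots $P$. Admissibility and
Theorem~\ref{thm:normal} give
\begin{align}
 f[K]&\le f\big(\textstyle\bigvee K\big)
   &&\text{for finite }K\subseteq L_1,\label{eq:sub}\\
 f(z)f(w)&\le f(z\vee w)\le f^+(z)&&\text{if }w\not\le z,\label{eq:out}\\
 f(w)&=\textstyle\bigvee\{f[K]\mid K\subseteq P,\ w\le\bigvee K\}
   &&\text{for all }w.\label{eq:gen}
\end{align}
All three bounds come from the following lemma.

\begin{lemma}\label{lem:key}
For every $z\in P$ there are $\pr{x,y}\in A$ and $K\subseteq P$ such that
\begin{enumerate}
\item[(a)] $x\vee\bigvee K=z$;
\item[(b)] $x\not\le p$ for all $p\in P_{<z}$;
\item[(c)] $f(z)f[K]\not\le f^+(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $a=f(z)$ and $r=r(z)$, so that $a\not\le r$. Call $K\subseteq P$
\emph{persistent} if $af[K]^k\not\le r$ for every $k\ge1$. The empty set is
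persistent. Fix a persistent $K$ that is maximal under inclusion, and put
$q=\bigvee K$. Since $f^+(z)\le r$, condition (c) holds. By~\eqref{eq:out},
every $p\in K$ satisfies $p\le z$, so $q\le z$.

\smallskip\noindent\emph{Case 1: $z\in K$.}
Let $G=P_{<z}$. Suppose that $\bigvee G=z$. Then $G\neq\emptyset$, because
$z\ne\bot$. Since $f$ is antitone,
\[
 af[K]^{|G|}\le a^{|G|}\le f[G]\le r,
\]
contrary to persistence. So $\bigvee G<z$. As $z\in\Lambda_A$, some
$\pr{x,y}\in A$ has $x\le z$ and $x\not\le\bigvee G$. This pair satisfies (b),
and it satisfies (a) because $q=z$.

\smallskip\noindent\emph{Case 2: $z\notin K$.}
Now $K\subseteq P_{<z}$. Any pair satisfying (a) also satisfies (b). Indeed, if
$x\le p\in P_{<z}$, then $K\cup\{p\}\subseteq P_{<z}$ has join $z$, and
\[
 af[K]\le f(p)f[K]\le f[K\cup\{p\}]\le r,
\]
contrary to persistence. We therefore assume that no pair of $A$ satisfies (a),
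and derive a contradiction.

Put $m=\bigvee\{f(p)\mid p\in P\setminus K\}$. We claim that
\begin{equation}\label{eq:nak}
 a\le r\vee am.
\end{equation}
By Lemma~\ref{lem:plus}, it suffices to prove $y_J\le r\vee am$ whenever
$x_J=z$. Such a set $J$ is non-empty. Write its pairs as $\pr{x_j,y_j}$. At
least two indices $j$ satisfy $x_j\not\le q$. Otherwise there would be a $j$
with $z=x_J\le x_j\vee q\le z$, which is (a).

By~\eqref{eq:gen} and distributivity, $y_J\le\prod_jf(x_j)$ lies below a finite
join of terms
\[
 t=\prod_jf[K_j],\qquad K_j\subseteq P,\quad x_j\le\bigvee K_j.
\]
Fix such a term and let $U=\bigcup_jK_j$. Then $t\le f[U]$ and
$\bigvee U\ge z$. There are three possibilities.
\begin{itemize}
\item If $\bigvee U>z$, then $t\le f^+(z)\le r$ by~\eqref{eq:sub}.
\item If $\bigvee U=z$ and $z\notin U$, then $U\subseteq P_{<z}$, so $t\le r$.
\item If $z\in K_j$ for some $j$, choose $l\ne j$ with $x_l\not\le q$. Then
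$K_l\not\subseteq K$, so $f[K_l]\le m$. Also $f[K_j]\le a$, so $t\le am$.
\end{itemize}
This proves~\eqref{eq:nak}. Substituting it into itself gives
$a\le r\vee am^\ell$ for all $\ell\ge1$.

By the maximality of $K$ and the finiteness of $P$, there is a $k\ge1$ such that
\[
 af[K]^kf(p)^k\le r\qquad\text{for all }p\in P\setminus K.
\]
Take $\ell=k\,|P\setminus K|$, which is positive because $z\in P\setminus K$.
Every monomial in the expansion of $m^\ell$ contains some factor $f(p)$ at least
$k$ times. Hence $af[K]^km^\ell\le r$, and
\[
 af[K]^k\le(r\vee am^\ell)f[K]^k\le r.
\]
This contradicts the persistence of $K$.
\end{proof}

\begin{proof}[Proof of the theorem]
(1) For $z\in\Lambda_A$, let $S(z)=\{\pr{x,y}\in A\mid x\le z\}$. Since
$z=x_{S(z)}$, we have $z\le z'$ if and only if $S(z)\subseteq S(z')$. So
$\{S(z)\mid z\in P\}$ is a family of $|P|$ distinct subsets of $A$. By (a) and
(b), the pair given by Lemma~\ref{lem:key} is a private element of $S(z)$. The
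family is thus union-free, and $|P|\le u(n)$.

(2) Choose a pair and a set for each pivot by Lemma~\ref{lem:key}. Suppose that
distinct pivots $z_0,\dots,z_b$ receive the same pair $\pr{x,y}$, with sets
$K_0,\dots,K_b$. These pivots all lie above $x$, so by (b) they are pairwise
incomparable. For $l\ne j$ we have $\bigvee K_l\not\le z_j$, since otherwise (a)
would give $z_l\le z_j$. By~\eqref{eq:sub} and~\eqref{eq:out},
\[
 f(z_j)f[K_l]\le f^+(z_j)\qquad(l\ne j).
\]
The breadth hypothesis provides a $j$ with $f[K_j]\le\bigvee_{l\ne j}f[K_l]$.
Then $f(z_j)f[K_j]\le f^+(z_j)$, contrary to (c). So each pair of $A$ is chosen
at most $b$ times.

(3) A totally ordered domain has breadth at most $1$. If $B\equiv A$, then (2)
applied to $B$ gives $|N(A)|=|N(B)|\le|B|$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:u}]
The subsets of size $\lceil n/2\rceil$ form a union-free family, so
$u(n)\ge C_n$. For the upper bound we use Lubell's permutation method. Let $n$
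be large, let $\F$ be union-free, and put $t=\sqrt{n\ln n}$. Let $\mathcal G$
consist of the members of $\F$ whose size is within $t$ of $n/2$. By Hoeffding's
inequality, $|\F\setminus\mathcal G|\le2^{n+1}/n^2=o(C_n)$.

Order $[n]$ uniformly at random. A given $S\in\mathcal G$ is a prefix with
probability at least $1/C_n$. Conditionally on this, a fixed private element of
$S$ has position at most $n/2-t$ with probability at least
$1-(2t+1)/(n/2-t)$. In that event, $S$ is the shortest prefix belonging to
$\mathcal G$. These events are therefore disjoint for distinct $S$, which gives
$|\mathcal G|\le(1+o(1))C_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use two simple lemmas.

\begin{lemma}\label{lem:top}
Let $H$ be a join-semilattice with least element $\bot$. Add a new greatest
element $\top$, let it be the unit, and set $xy=\bot$ for $x,y\in H$. The result
$H^\top$ is an annotation domain, and every automorphism of $H$ extends to it.
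\end{lemma}

\begin{proof}
Only the law $x(y\vee z)=xy\vee xz$ needs comment. It is trivial for $x=\top$.
For $x\in H$, both sides are $\bot$ if $y,z\in H$, and both are $x$ otherwise.
\end{proof}

\begin{lemma}\label{lem:power}
Let $D_2=2^\Omega$. For a compound annotation $B$ and $\omega\in\Omega$, put
$B^*(\omega)=\bigvee\{x\mid\pr{x,y}\in B,\ \omega\in y\}$. Then
$\omega\in\ov B(z)$ if and only if $z\le B^*(\omega)$. Hence $B\equiv B'$ if and
only if $B^*=B'^*$.
\end{lemma}

\begin{proof}
There is a largest $J\subseteq B$ with $\omega\in y_J$, and it satisfies
$x_J=B^*(\omega)$.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $\F$ be a union-free family of $u(n)$ subsets of $[n]$. Call
$X\subseteq[n]\times\Nat$ \emph{closed} if, for all $S\in\F$ and $t\in\Nat$,
\[
 S\times\{t\}\subseteq X\quad\text{implies}\quad S\times\Nat\subseteq X.
\]
Every set $V\times\Nat$ is closed. The closure of a finite set $X_0$ is obtained
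by successively adding sets $S\times\Nat$. It thus has the form
$X_0\cup(U\times\Nat)$, where $U$ is a possibly empty union of members of $\F$.
The closures of finite sets form a join-semilattice $H$, whose join is the
closure of the union. Take $D_1=H^\top$ and $D_2=2^{\F}$.

Let $x_i^t$ be the closure of $\{(i,t)\}$, which is either $\{(i,t)\}$ or
$\{i\}\times\Nat$. Define
\[
 A_t=\big\{\pr{x_i^t,\{S\in\F\mid i\in S\}}\;\big|\;i\in[n]\big\}.
\]
Each $A_t$ has $n$ pairs, and $A_t^*(S)=\bigvee_{i\in S}x_i^t=S\times\Nat$ for
$S\in\F$. By Lemma~\ref{lem:power}, all the $A_t$ are equivalent.

Let $N'$ be an invariant normalisation and $B=N'(A_0)$. A permutation $\pi$ of
$\Nat$ induces an automorphism of $D_1$, which we pair with the identity of
$D_2$. Then $\pi B=N'(A_{\pi(0)})=B$. Since $B$ is finite, each of its first
components has a finite orbit.

Consider such a component $x=X_0\cup(U\times\Nat)$ in $H$. If
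$x\ne U\times\Nat$, then $\{t\mid(i,t)\in x\}$ is finite and non-empty for some
$i$, and the orbit of $x$ is infinite. So every first component of $B$ other
than $\top$ is $U\times\Nat$, for some union $U$ of members of $\F$.

Now fix $S\in\F$. The set $S\times\Nat=B^*(S)$ is the join, hence the union, of
some of these components. One of them, $U\times\Nat$, is such that $U$ contains
a private element of $S$. That element lies in a member $S'\subseteq U\subseteq
S$ of $\F$, which forces $S'=U=S$. Thus $S\times\Nat$ is a first component of
$B$ for every $S\in\F$, and $|B|\ge u(n)$.

For the set $A$ of Example~\ref{ex:big}, we have
$A^*(T)=\bigcup_{i\notin T}x_i=\Omega\setminus\{T\}$, so
$\ov A(z)=\Omega\setminus z$. Every permutation of $\Omega$, acting on both
domains, maps $A$ to an equivalent set and therefore fixes $B=N'(A)$. Since
$\ov B(\{T\})\ne\emptyset$, some $\pr{x,y}\in B$ has both components non-empty.
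From $y\subseteq\ov A(x)=\Omega\setminus x$ we get $x\ne\Omega$. The orbit of
$x$ has $\binom{|\Omega|}{|x|}\ge C_n$ members, so $|B|\ge C_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ops}}

Finite sets of pairs form a commutative idempotent semiring under $\cup$ and
$\cdot$, with zero $\emptyset$ and unit $E=\{\pr{\top,\top}\}$. We have
$A\cup E\equiv E$, and $\equiv$ is compatible with union by
Lemma~\ref{lem:least}. For sufficiency, it remains to show compatibility with
the product. By Lemma~\ref{lem:least} and distributivity, this follows from the
inequality
\[
 y_Jv\le\ov{A\cdot B}(zw)\qquad
 \text{for }J\subseteq A,\ z\le x_J,\ \pr{w,v}\in B,
\]
which we now prove. If $J=\emptyset$, then $z=\bot$ and the right side is
$\top$. Let $J\neq\emptyset$. If $D_2$ is a lattice, the set
$J'=J\cdot\{\pr{w,v}\}$ has $x_{J'}=x_Jw\ge zw$ and $y_{J'}=y_Jv$. If $D_1$ is
totally ordered, some $\pr{x,y}\in J$ has $x=x_J$, and the single pair
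$\pr{xw,yv}$ suffices.

For necessity, let $x,x'\in L_1$ be incomparable and let $v\in L_2$ satisfy
$v^2\ne v$. A single pair with no component $\bot$ is its own normal form. Put
$X=\{\pr{x,\top}\}$, $X'=\{\pr{x',\top}\}$ and $B=\{\pr{\top,v}\}$. Then
$X\oplus_{12}X'=\{\pr{x\vee x',\top}\}$, so
\begin{align*}
 B\otimes_{12}(X\oplus_{12}X')&=\{\pr{x\vee x',v}\},\\
 (B\otimes_{12}X)\oplus_{12}(B\otimes_{12}X')&\equiv\{\pr{x,v},\pr{x',v}\}.
\end{align*}
At $x\vee x'$ these take the values $v$ and $v^2$, so distributivity fails.
\qed

\subsection{Proof of Proposition~\ref{prop:tensor}}

A \emph{bi-ideal}~\cite{GW} is a downward closed subset of $L_1\times L_2$ that
contains all pairs with a component $\bot$ and is closed under joining two pairs
that agree in one component. Let $I(A)$ be the bi-ideal generated by $A$. The
next lemma identifies $\approx$ with the standard description of the tensor
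product.

\begin{lemma}\label{lem:bi}
$I(A)$ contains $\pr{z,\ov A(z)}$ for every $z$. Moreover, $A\approx B$ if and
only if $I(A)=I(B)$.
\end{lemma}

\begin{proof}
For $\pr{x,y}\in J\subseteq A$ we have $\pr{x,y_J}\in I(A)$. Hence
$\pr{x_J,y_J}\in I(A)$, and the first claim follows. So the relation $I(A)=I(B)$
contains $\equiv$. It is compatible with union. It is also compatible with the
product, since $\{\pr{x,y}\mid\pr{xw,yv}\in I\}$ is a bi-ideal whenever $I$ is.
It therefore contains $\approx$.

Conversely, each element of $I(A)$ is reached by finitely many closure steps.
Adding the result of one step to a finite set preserves its $\equiv$-class,
except possibly for the step from $\pr{x,y},\pr{x',y}$ to $\pr{x\vee x',y}$.
That step preserves the $\approx$-class: multiply
$\{\pr{x,\top},\pr{x',\top}\}\equiv\{\pr{x\vee x',\top}\}$ by
$\{\pr{\top,y}\}$. So $I(A)=I(B)$ implies $A\approx A\cup B\approx B$.
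\end{proof}

\begin{proof}[Proof of the proposition]
Suppose that the order of $D_2$ is a distributive lattice, and compute $\ov A$
with the meet as product. By admissibility, $\{\pr{x,y}\mid y\le\ov A(x)\}$ is a
bi-ideal containing $A$. By Lemma~\ref{lem:bi} it equals $I(A)$, which does not
depend on the products. This proves the first assertion.

For the last assertion, let $M_3$ be the five-element lattice with atoms
$a_0,a_1,a_2$, any two of which have join $a$. Let $H$ consist of a least element
$\bot$, a greatest element $e$, and elements $w,c_k,h_k$ for $k\in\mathbb Z$,
with the order generated by
\[
 c_k<c_{k+1}<w,\qquad c_k<h_k<h_{k+2}.
\]
For $j>k$, the join of $h_k$ and $c_j$ is $h_l$, where $l$ is the least integer
with $l\ge j$ and $l-k$ even. All other incomparable pairs have join $e$. Take
$D_1=M_3^\top$, $D_2=H^\top$ and
\[
 A=\{\pr{a_0,h_0},\ \pr{a_1,h_1},\ \pr{a_2,w}\}.
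\]
Let $\sigma$ fix $D_1$ and add $2$ to all indices in $D_2$.

The bi-ideal $I(A)$ contains $\pr{a_1,c_1}$ and $\pr{a_2,c_1}$, hence
$\pr{a_0,c_1}$, hence $\pr{a_0,h_2}$. It then contains $\pr{a_0,c_2}$ and
$\pr{a_2,c_2}$, hence $\pr{a_1,c_2}$, hence $\pr{a_1,h_3}$. Thus
$\sigma A\subseteq I(A)$. Also $A\subseteq I(\sigma A)$ by downward closure, so
$\sigma A\approx A$.

An invariant normal form $B$ of $A$ would be finite and fixed by $\sigma$, so it
could mention no $c_k$ or $h_k$. Now consider the downward closure of the pairs
\[
 \pr{a,c_k},\ \pr{a_0,h_{2k}},\ \pr{a_1,h_{2k+1}}\ \ (k\in\mathbb Z),\qquad
 \pr{a_2,w},\ \pr{\top,\bot},\ \pr{\bot,\top}.
\]
Each of its rows and columns is closed under joins, so it is a bi-ideal. It
contains $A$, and hence $B$. Every pair of $B$ therefore has a component $\bot$
or equals $\pr{a_2,w}$. But then $\pr{a_0,h_0}\notin I(B)$, contradicting
$B\approx A$.
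\end{proof}

\subsection{Proof of Proposition~\ref{prop:alg}}

By induction, inserting the pairs of a set $B$ into the initial table yields
\[
 w\mapsto\bigvee\{y_J\mid J\subseteq B,\ x_J=w\}.
\]
This describes $h$, with $B=A$, after the first loop. If $x_J>z$, then $J$
contains a pair $\pr{x,y}$ with $z<z\vee x\le x_J$, so
$y_J\le f(z\vee x)\le f^+(z)$. By Lemma~\ref{lem:plus}, the second loop
therefore computes $f^+$ and $f$ correctly on $\Lambda_A$. When the third loop
reaches $z$, it has treated all smaller points and has not inserted $z$. By
induction, $f^+(z)\vee g(z)=r(z)$ at that moment, so the output is $N(A)$.

For the cost, identify $z\in\Lambda_A$ by the set $S(z)\subseteq A$, which is
found with $n$ comparisons. Starting from $\bot$ and repeatedly joining with the
first components of $A$ lists $\Lambda_A$ and tabulates all these joins, using
$O(n^2s)$ domain operations. Any join within $\Lambda_A$ then takes at most $n$
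look-ups, and sorting by $|S(z)|$ gives the required order. The second loop uses
$O(ns)$ operations. Each of the $n+|N(A)|$ insertions uses $O(s)$, and so do the
tests of the third loop in total. Since $|N(A)|\le s\le2^n$, the sum is
$O(4^n)$. \qed

\end{document}
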